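# The Cost of Forward Sampling in Partition-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a probability model has a very large or infinite set of variables, a sampler can afford to instantiate only those that matter in the outcome it is generating. Partition-based models (PBMs) and contingent Bayesian networks (CBNs) describe such context-specific relevance. This paper asks how many variables must be drawn when only a few matter. Call a discrete PBM *k-local* if, in every outcome, every variable lies in a sequence of at most $k$ variables in which each conditional distribution is determined by the earlier values. We show that every $k$-local PBM is implemented by a structurally well-defined CBN in which each variable has $k^{O(k)}$ active ancestors. This is tight up to the constant in the exponent: on some finite $k$-local models, every sampler that draws a variable only after identifying its conditional distribution needs $k^{\Omega(k)}$ draws in expectation. We then present a sampler that also draws from conditional distributions that may turn out not to apply. Given $k$, it samples any one variable exactly with $O(k^2)$ draws, and it extends to likelihood weighting. The quadratic bound is optimal for exact samplers that access the conditional distributions only by drawing from them.

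## 1 Introduction

Models with unknown objects, such as those written in BLOG [12], typically have infinitely many variables. Sampling is still feasible because, in any one outcome, a query depends on only a few of them.

Milch et al. [11] made this idea precise at two levels. In a *partition-based model* (PBM), each variable has a partition of the outcome space, with one conditional probability distribution (CPD) per block. In a *contingent Bayesian network* (CBN), each partition is given by a decision tree. Their likelihood weighting algorithm follows these trees backwards from the query and instantiates only its active ancestors. They point out that one PBM can be implemented by many CBNs, some of them unusable, so the algorithm does not carry over readily to PBMs.

This leaves a quantitative question. The active ancestors of a variable depend on the trees we choose, but the smallest set of variables that accounts for it in an outcome depends only on the PBM. If that set is always small, can the trees be chosen so that the sampler does little work? The following example shows the difficulty.

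**Example 1.** *Two laboratories each submit a report to a panel of three referees. Report $H_i$ either announces a discovery (value 0) or accuses one referee of bias (value 1, 2 or 3). Referee $j$ casts a vote $W_j\in\{1,2\}$ for a laboratory, using one CPD if both reports accuse her and another otherwise. The panel then issues its own report $Q\in\{0,1,2,3\}$. It uses one CPD if the vote is unanimous for a laboratory that announced a discovery, and another otherwise.*

In every outcome one report is enough, namely that of the laboratory with the majority of the votes. If this report announces a discovery, it fixes the CPDs of all three votes, and together with them the CPD of $Q$. If it accuses a referee, it still fixes the CPDs of the other two votes. One of those goes to the majority laboratory, so the rival cannot win unanimously, and again the CPD of $Q$ is fixed.

A sampler, however, cannot draw any vote until it has drawn a report, and it may pick the wrong one. Now let each report be issued by a panel of the same kind, to depth $n$. Then $4n+1$ variables always suffice to account for $Q$, while the wrong guesses compound from level to level.

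We determine how large this effect can be. Sec. 2 defines *$k$-local* PBMs, in which $k$ variables always suffice to account for any one variable. In Sec. 3 we show that every such model has a CBN implementation with $k^{O(k)}$ active ancestors per variable. In Sec. 4 we give a matching $k^{\Omega(k)}$ lower bound. It applies to every sampler that identifies a variable's CPD before drawing it. Sec. 5 shows that a sampler that is given $k$ and drops this rule needs only $O(k^2)$ draws. Proofs are in the appendix.

## 2 Partition-based models and locality

We use the setting of [11]. The set $\mathcal V$ of variables is countable, each domain $\mathrm{dom}(X)$ is countable, and the outcome space $\Omega$ is the product of the domains. An *instantiation* $\sigma$ assigns values $\sigma_X$ to a set of variables $\mathrm{vars}(\sigma)$. The outcomes that extend it are its *completions*, $\mathrm{comp}(\sigma)$. Two instantiations are *compatible* if they agree on their common variables, or equivalently if they have a common completion.

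A PBM $\Gamma$ gives each variable $X$ a partition of $\Omega$ and a distribution $p(X|\lambda)$ for each block $\lambda$. We call the partitions the *structure* of $\Gamma$, and write $\lambda_X(\omega)$ for the block of $X$ that contains $\omega$. An instantiation $\sigma$ *supports* $X$ if all its completions lie in one block, denoted $\lambda_X(\sigma)$.

**Definition 1.** *A* support sequence *for $\omega$ is a finite list of distinct variables, each supported by the restriction of $\omega$ to the variables before it. The restriction of $\omega$ to a support sequence is a* grounded *instantiation.*

**Definition 2.** *Let $\kappa(X,\omega)$ be the least length of a support sequence for $\omega$ that contains $X$, and let $\kappa(X)\triangleq\sup_\omega\kappa(X,\omega)$. A PBM is* ordered *if every $\kappa(X,\omega)$ is finite, and* $k$-local *if $\kappa(X)\le k$ for every $X$.*

For instance, the infinite balls-and-urn model of [11] is 4-local.

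Concatenating support sequences for $\omega$ and deleting repeats gives another support sequence. So a PBM is ordered exactly when every outcome has a supportive numbering in the sense of [11]. By Thm. 1 of [11], there is then a unique distribution $P$ such that

$$P(\mathrm{comp}(\sigma))=\prod_{X\in\mathrm{vars}(\sigma)}p(\sigma_X|\lambda_X(\sigma))\qquad(1)$$

for every finite $\sigma$ that supports all its own variables. This includes every grounded $\sigma$.

In a CBN $\mathcal B$, the blocks of $X$ are the maximal paths of a decision tree. There is also a directed graph whose edges are labeled with events, and an edge is *active* in the outcomes of its event. Whenever a node $\sigma$ of the tree for $X$ splits on $Y$, an edge $Y\to X$ must be active throughout $\mathrm{comp}(\sigma)$. The CBN is *structurally well-defined* if, in each outcome, the active edges contain no cycle, no infinite receding chain, and only finitely many edges into each variable. It *implements* $\Gamma$ if each of its blocks lies inside a block of $\Gamma$ and carries the same CPD.

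Let $A_{\mathcal B}(X,\omega)$ consist of $X$ and its ancestors along edges active in $\omega$. Given the query $X$ and no evidence, the algorithm of [11] instantiates a subset of $A_{\mathcal B}(X,\omega)$, where $\omega$ is any completion of the sample it returns. That algorithm belongs to the following class.

**Definition 3.** *A* forward sampler *for $Q$ maintains an instantiation $\rho$, initially empty. At each step it chooses an uninstantiated variable $X$ that $\rho$ supports, draws a value from $p(X|\lambda_X(\rho))$, and adds it to $\rho$. It stops when it has drawn $Q$.*

In making its choices, a forward sampler may use randomness, full knowledge of the CPDs, and unlimited computation. We count only its draws.

## 3 CBNs for local models

It is not obvious that locality bounds the work at all. A decision tree may split on a variable that the actual outcome does not need. That variable's tree may do the same, and so on forever or around a cycle. The trees can be chosen to prevent this.

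**Theorem 1.** *Let $\Gamma$ be an ordered PBM in which, in every outcome, every variable is supported by the values of some $d$ or fewer variables. Then $\Gamma$ is implemented by a structurally well-defined CBN $\mathcal B$ such that for all $X$ and $\omega$,*

$$|A_{\mathcal B}(X,\omega)|\le\prod_{r=1}^{\kappa(X,\omega)-1}(2dr+1).$$

*In particular, every $k$-local PBM has such an implementation with $|A_{\mathcal B}(X,\omega)|\le(2k^2)^k$.*

The trees perform iterative deepening. With budget $r$, the tree for $X$ splits on $Y$ only after finding support for $Y$ with budget $r-1$. If $\Gamma$ comes from a Bayesian network (BN) with at most $\Delta$ parents per variable, the same construction gives the bound $(\Delta+1)^{k-1}$.

## 4 Lower bounds for forward sampling

We call a structure *acyclic* if its variables can be listed so that each partition depends only on earlier variables. A finite acyclic structure is an ordinary BN in which some rows of the CPD tables are tied together. CPDs on finite domains are *balanced* if every $p(x|\lambda)$ is within a factor of 2 of $1/|\mathrm{dom}(X)|$. This allows different blocks to have different CPDs.

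**Theorem 2.** *There is a constant $c>0$ such that for all large $k$ there is a finite, acyclic, $k$-local structure, with finite domains and a variable $Q$, that has the following property. For every choice of balanced CPDs, every forward sampler for $Q$ makes at least $k^{ck}$ draws in expectation. Hence every structurally well-defined CBN implementing it has $|A_{\mathcal B}(Q,\omega)|\ge k^{ck}$ for some $\omega$.*

*With $2^{ck}$ in place of $k^{ck}$, the same holds for a structure with at most five parents and four values per variable.*

Together with Sec. 3, this shows that the worst-case cost of implementing a $k$-local PBM by a CBN is $k^{\Theta(k)}$. For BNs with at most five parents per variable it is $2^{\Theta(k)}$.

We build the structures recursively. A *module* is a finite acyclic structure with finite domains and a designated *output* variable whose domain is $\{0,1,2,3\}$. The module $M_0$ has one variable with one block. Given $M$, let $D(M)$ be Example 1 with $H_1$ and $H_2$ the outputs of two disjoint copies of $M$, and with output $Q$.

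Iterating $D$ gains a constant factor per level, which gives the second part of Thm. 2. For the first part, each level must gain a large factor $L$ while adding only a constant to $\kappa(Q)$. We achieve this by hiding the useful copy among many. The pigeonhole principle ensures that it exists, and the birthday bound makes it slow to find.

**Definition 4.** *For an integer $L\ge2$, put $t=2L$, $q=864t^2$ and $u=\lceil\log L/\log(65/64)\rceil$. Let $I$ be a set of $q+1$* pigeons, *and let $\mathcal S$ consist of the subsets of $I$ with between 2 and 12 elements. The module $G_L(M)$ contains a copy of $M$ with output $H_S$ for each $S\in\mathcal S$, and a copy of $D^u(M)$ with output $B$. These copies are disjoint. It also contains the variables below, for $S\in\mathcal S$, $a\in\{0,1,2,3\}$, $i\in I$ and each* class *$j\in\{1,2,3\}$. Each has two blocks: the stated event and its complement.*

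| Variable | Domain | Event |
|---|---|---|
| $Z_{S,a}$ | $\{0,1,2,3\}$ | $B\ne0$, or $H_S=a$ |
| $U_{i,j}$ | $\{1,\dots,q\}$ | $B=0$, or $Z_{S,a}\ne j$ for some $a$ and some $S\ni i$ |
| $W_j$ | pairs of pigeons | $B=0$, or $Z_{S,a}\ne j$ for some $a$ and some $S$ containing a $j$-collision |
| $Q$ (output) | $\{0,1,2,3\}$ | all three classes elect the same pair $J$, and $Z_{J,H_J}=0$ |

*Here a* $j$-collision *is a pair $\{i,i'\}$ of distinct pigeons with $U_{i,j}=U_{i',j}$. Class $j$* elects *$J$ if $W_j=J$ and $J$ is a $j$-collision.*

The three classes play the role of the referees. The variables $B$ and $Z_{S,a}$ give short support sequences to the variables other than $Q$. These sequences are of little use to a forward sampler, because $B$ is itself expensive to draw.

If only the query is required to have short support sequences, there is no bound at all.

**Theorem 3.** *There is an infinite ordered PBM with a variable $Q$ such that $\kappa(Q)\le44$, but every forward sampler for $Q$ makes infinitely many draws in expectation.*

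These examples use blocks such as "not both reports accuse referee $j$", which can be established in several overlapping ways. Some feature of this kind is necessary. It is absent, for instance, when the blocks are the mutually exclusive parent contexts of [14].

**Theorem 4.** *Suppose $\Gamma$ is ordered, every domain has at least two values, and every block is $\mathrm{comp}(\gamma)$ for a finite instantiation $\gamma$. If $\kappa(Q)\le k$, then some forward sampler for $Q$ makes at most $k^2$ draws.*

## 5 Inference

We now drop the rule that a variable must be supported before it is drawn. Imagine drawing one value in advance for every *entry* $(X,\lambda)$, where $\lambda$ is a block of $X$. This table of values determines an outcome with distribution $P$ (Lemma 1 in the appendix). A forward sampler looks at an entry only when it knows that the outcome lies in $\lambda$. Our sampler also looks at entries that it merely suspects are in use.

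Let $\mathbf Q$ be a finite set of query variables and $\mathbf e$ a finite evidence instantiation. We assume a known bound $k$ such that every outcome has a support sequence of length at most $k$ containing $\mathbf Q\cup\mathrm{vars}(\mathbf e)$. In a $k_0$-local PBM with $m$ query and evidence variables, $k=mk_0$ will do.

Fix any default outcome $\omega_0$ that agrees with $\mathbf e$. The algorithm handles only outcomes that differ from $\omega_0$ in finitely many places. It accesses the structure through two oracles. BLOCK$(X,\omega)$ returns $\lambda_X(\omega)$, and SHORT-SEQUENCE$(\omega)$ returns a support sequence for $\omega$ of the kind just assumed.

```
function SPECULATIVE-WEIGHTED-SAMPLE(Q, e, Γ, k)
  returns values for Q and a weight

  T ← an empty map from entries to values
  for n = 1 to 2k+1 do
    ω ← SOLVE(T)
    answer[n] ← (values of Q in ω, blocks of the evidence variables in ω)
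    for each X in SHORT-SEQUENCE(ω) that is not in vars(e) do
      λ ← BLOCK(X, ω)
      if (X, λ) is not in T then T[X, λ] ← a draw from p(X | λ)
  (q, blocks) ← the most frequent answer
  return q and the product of p(e_X | blocks[X]) over X in vars(e)

function SOLVE(T)
  A ← the variables that have an entry in T;  ω ← ω0
  repeat |A| times
    simultaneously for all X in A:
      set X in ω to T[X, BLOCK(X, ω)] if that entry is in T,
      and to its value in ω0 otherwise
  return ω
```

Figure 1: Speculative likelihood weighting for PBMs.

In each round, the algorithm (Fig. 1) fills the undrawn entries with default values and computes the outcome that would result. It then draws the entries used by a short support sequence for that outcome. Whenever a round's answer is wrong, one of its new draws belongs to a fixed short support sequence for the true outcome. This can happen at most $k$ times, so the majority answer is right. The algorithm need not find a support sequence for the true outcome, or learn which of its draws were used.

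**Theorem 5.** *Let $\Gamma$ be ordered, and suppose every outcome has a support sequence of length at most $k$ containing $\mathbf Q\cup\mathrm{vars}(\mathbf e)$. Then the output $(\mathbf q,w)$ of the algorithm in Fig. 1 satisfies*

$$\mathbb E\big[w\cdot\mathbf 1\{\mathbf q=\mathbf q_0\}\big]=P(\mathbf Q=\mathbf q_0,\ \mathbf e)\quad\text{for every }\mathbf q_0 .$$

*Thus $\mathbf q$ is an exact sample when there is no evidence. If $P(\mathbf e)>0$, normalized weighted counts from independent runs converge to $P(\mathbf Q|\mathbf e)$ with probability 1. Each run makes at most $k(2k+1)$ draws, $2k+1$ calls to* SHORT-SEQUENCE, *and $O(k^5)$ calls to* BLOCK.

The bound on draws holds however the oracles are implemented, but the running time depends on them. For the models of Thm. 2, every variable has $O(k)$ parents, and Lemmas 3 and 4 construct the short sequences explicitly. On those models the whole algorithm therefore samples $Q$ in time polynomial in $k$.

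The number of draws cannot be improved by more than a constant factor.

**Theorem 6.** *For each $k\ge2$ there is a finite $k$-local structure with a variable $Q$ such that the following holds. Suppose an algorithm accesses the CPDs only by drawing from them, and samples $Q$ exactly for every choice of CPDs. Then for some choice it makes at least $k(k-1)/2$ draws in expectation.*

## 6 Related work

Context-specific independence and tree-structured CPDs were studied by Boutilier et al. [5]. PBMs and CBNs are due to Milch et al. [11] and are developed further in Milch's thesis [10]. The guarantee in [11] is that each sample takes finite time on a given structurally well-defined CBN. Thm. 3 shows that the mean of this time can be infinite for every implementation of a PBM, even when 44 variables always account for the query.

Context-specific likelihood weighting [7, 8] refines lazy sampling for rule-based models. It too identifies a variable's CPD before drawing it. We know of no earlier comparison between the cost of such samplers and the shortest support sequences of a PBM.

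A supporting instantiation is a certificate in the sense of query complexity. For total Boolean functions, decision tree depth is at most quadratic in certificate size [4, 6]. That proof repeatedly reads a candidate certificate, which must conflict with every certificate for the other answer. We borrow this idea in Thms. 1, 4 and 5, and Thm. 6 uses the standard AND–OR example. Thm. 2 shows how badly the quadratic relation fails when each query must itself be certified first.

Several other ingredients are known. Lovász et al. [9] studied search problems whose solutions always exist and are easy to check, but are hard for decision trees to find. Our use of the pigeonhole principle is of this kind. The event that selects a referee's CPD is a form of parallel-or [13], and random tables are the response functions of Balke and Pearl [3]. Large gaps between *expected* certificate size and expected evaluation cost are also known [1]. They rely on inputs with large certificates, which locality excludes.

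Other local samplers avoid work by exploiting numerical properties of a model, such as spatial mixing [2] or bounds on acceptance ratios [15]. Such methods, and methods that sum variables out, are not forward samplers, so Thms. 2 and 3 do not apply to them. Thm. 5 makes no numerical assumptions.

## 7 Conclusion

We have determined the worst-case cost of sampling a variable in a $k$-local PBM. It is $k^{\Theta(k)}$ for the best CBN implementation and for the best forward sampler. It is $\Theta(k^2)$ for exact samplers that see the CPDs only through draws, but may draw from any of them.

These results concern the cost of one sample, and do not reduce the number of samples that likelihood weighting needs. The constant in Thm. 2 is small, and we have not tested how often the gap arises in applied models. Two questions remain. For bounded domains with unboundedly many parents, our bounds on forward sampling are $2^{\Omega(k)}$ and $k^{O(k)}$. It would also be useful to know which modeling languages admit an efficient SHORT-SEQUENCE oracle.

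## Appendix: Proofs

### A.1 Tables

Let $\Gamma$ be ordered. Every block is then a union of sets $\mathrm{comp}(\sigma)$ with $\sigma$ finite. So blocks are measurable, and there are countably many entries.

A *table* $f$ gives each entry $(X,\lambda)$ a value in $\mathrm{dom}(X)$. A *solution* of $f$ is an outcome $\omega$ with $X(\omega)=f(X,\lambda_X(\omega))$ for all $X$. A grounded $\sigma$ *fits* $f$ if $\sigma_X=f(X,\lambda_X(\sigma))$ for all $X\in\mathrm{vars}(\sigma)$.

**Lemma 1.** *(a) Every table $f$ has a unique solution $\omega_f$. A grounded instantiation is a restriction of $\omega_f$ if and only if it fits $f$.*

*(b) Set all entries of evidence variables to their observed values, and draw the other entries independently from their CPDs. Let $w(\omega)\triangleq\prod_{X\in\mathrm{vars}(\mathbf e)}p(\mathbf e_X|\lambda_X(\omega))$. Then*

$$\mathbb E[w(\omega_f)\mathbf 1\{\mathbf Q(\omega_f)=\mathbf q_0\}]=P(\mathbf Q=\mathbf q_0,\ \mathbf e).$$

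*Proof.* (a) Enumerate $\mathcal V$. Starting from $\varnothing$, repeatedly take the first variable that is supported but unassigned, and assign it according to $f$.

Suppose some variable is never assigned. Take a completion of the limiting instantiation, and a support sequence for it that contains this variable. The first never-assigned variable in the sequence is supported from some finite stage on. Only finitely many variables precede it in the enumeration, so it is eventually chosen, a contradiction. The limit is therefore a solution.

Let $\omega$ be any solution. Its grounded restrictions fit $f$. Conversely, if a grounded $\sigma$ fits $f$, induction along its support sequence shows that $\omega$ extends $\sigma$. So every solution extends all the grounded restrictions of every other solution, and the solution is unique.

(b) Stop the process above once $\mathbf Q\cup\mathrm{vars}(\mathbf e)$ is assigned. Let $\mathcal L$ be the countable set of grounded instantiations that result, over all tables. They are pairwise incompatible, since the next step depends only on the values assigned so far. Their completions cover $\Omega$, since $\omega$ solves the table $f(X,\cdot)\equiv X(\omega)$.

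If $\sigma\in\mathcal L$ disagrees with $\mathbf e$, it never fits the random table. Otherwise it fits with probability equal to the product of the non-evidence factors in Eq. 1. On $\mathrm{comp}(\sigma)$, the weight $w$ equals the product of the remaining factors. Summing over those $\sigma\in\mathcal L$ that agree with $\mathbf q_0$ and $\mathbf e$ proves the claim. ∎

From now on we regard a draw from $p(X|\lambda)$ by a forward sampler as a lookup of $f(X,\lambda)$ in a random table with no evidence. No entry is looked up twice, so the distribution of the run is unchanged. By Lemma 1(a), the sampler's instantiation is always a restriction of $\omega_f$.

### A.2 Proof of Theorem 1

For each $X$ and each finite $\rho$ that does not support $X$, fix two completions of $\rho$ that lie in different blocks of $X$. In each, fix a restriction to at most $d$ variables that supports $X$. Let $S(X,\rho)$ be the set of at most $2d$ variables involved. It has the following property.

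(∗) *If $\rho$ and $\tau$ are restrictions of one outcome and $\tau$ supports $X$, then $S(X,\rho)$ contains a variable of $\mathrm{vars}(\tau)\setminus\mathrm{vars}(\rho)$.*

Indeed, one of the two fixed restrictions, say $\sigma$, has $\lambda_X(\sigma)\ne\lambda_X(\tau)$. So $\sigma$ and $\tau$ disagree on some variable. That variable is not in $\mathrm{vars}(\rho)$, because both $\sigma$ and $\tau$ are compatible with $\rho$.

We define a procedure TRY$(X,r)$ that reads variables of an outcome $\omega$. Each call starts with no knowledge of $\omega$. It *succeeds* if the values it reads, including those read in its subcalls, support $X$.

TRY$(X,0)$ reads nothing. For $r\ge1$, TRY$(X,r)$ first runs TRY$(X,r-1)$, and then repeats the following step $r$ times.

> Let $\rho$ be everything this call has read so far. If $\rho$ supports $X$, stop. Otherwise, for each $Y\in S(X,\rho)$ in a fixed order, run TRY$(Y,r-1)$, and read $Y$ if that call succeeds.

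Fix $\omega$, and let $R_r(X)$ be the set of variables read by TRY$(X,r)$. Let $\mathrm{rank}(X)$ be the least $r$ for which this call succeeds. From that value of $r$ on, $R_r(X)$ is a constant set $R(X)$. We prove three claims by induction on $r$.

*(i) If $\kappa(X,\omega)\le r+1$, then TRY$(X,r)$ succeeds.* For $r=0$, the empty instantiation supports $X$. For $r\ge1$, let $\tau$ be the restriction of $\omega$ to the predecessors of $X$ in a shortest support sequence. It has at most $r$ variables, and TRY$(Y,r-1)$ succeeds for each of them. By (∗), each repetition that does not stop reads a new variable of $\tau$. So $r$ repetitions suffice.

*(ii) If $Y\in R_r(X)$, then $\mathrm{rank}(Y)<r$ and $R(Y)\subseteq R_r(X)$.* If $Y$ is read inside a subcall, this follows from the induction hypothesis. Otherwise $Y$ is read just after TRY$(Y,r-1)$ has succeeded, and that call has read $R(Y)$.

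*(iii) $|R_r(X)|+1\le m_r\triangleq\prod_{i=1}^r(2di+1)$.* The initial subcall reads at most $m_{r-1}-1$ variables. Each of the at most $2dr$ choices of $Y$ adds at most $m_{r-1}$ more.

Now run TRY$(X,r)$ for $r=0,1,\dots$ until it succeeds. The next new variable read, and the decision to stop, depend only on the values already read. So this process is a decision tree for $X$. By (i), every path ends in a leaf that supports $X$ in $\Gamma$, and we give that leaf the corresponding CPD.

Label the edge $Y\to X$ with the set of outcomes in which $Y\in R(X)$. If a node of the tree splits on $Y$, then all its completions lie in this set. We therefore have a CBN that implements $\Gamma$.

In any outcome, each variable has finitely many active parents, and by (ii) they have smaller rank. So the CBN is structurally well-defined. Also by (ii), $A_{\mathcal B}(X,\omega)=R(X)\cup\{X\}$, and (i) and (iii) give the bound. A $k$-local PBM has $d\le k-1$, so each factor is at most $2k^2$. ∎

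For a BN with at most $\Delta$ parents per variable, take $S(X,\rho)$ to be the parent set of $X$. One repetition then suffices in (i), because $\tau$ restricted to the parents still supports $X$. This gives $m_r=(\Delta+1)^r$.

### A.3 Proofs of Theorems 2 and 3

A sampler working on a large model may abandon a module halfway through. So in this section we allow forward samplers to quit at any time. A module is *$h$-hard* if, for all balanced CPDs and all such samplers,

$$\mathbb E[\text{number of draws}]\ge h\cdot\Pr[\text{the output is drawn}].$$

Clearly $M_0$ is 1-hard. We write $\kappa(M)$ for the value of $\kappa$ at the output of $M$, and $\bar\kappa(M)$ for its maximum over all variables of $M$.

**Lemma 2.** *Suppose an ordered PBM contains a copy of an $h$-hard module with balanced CPDs, and the partitions of the copy depend only on its own variables. For any forward sampler, the expected number of draws in the copy is at least $h$ times the probability that its output is drawn.*

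*Proof.* Condition on the sampler's coins and on the table entries of all variables outside the copy. The entries inside the copy remain independent, with their original distributions. Whether $\rho$ supports a variable of the copy depends only on the part of $\rho$ inside the copy. So the draws made there are those of a forward sampler for the module. Apply hardness and average. ∎

**Lemma 3.** *We have $\kappa(D(M))\le\kappa(M)+4$ and $\bar\kappa(D(M))\le\max\{\bar\kappa(M),\,2\kappa(M)+4\}$. If $M$ is $h$-hard, then $D(M)$ is $\frac{65}{64}h$-hard.*

*Proof.* Given an outcome, let $i$ be the majority vote. List a shortest support sequence for $H_i$, then each $W_j$ with $j\ne H_i$, then $Q$. Each listed $W_j$ is supported by $H_i$. At least one of them equals $i$, so only $i$ can win unanimously. If $H_i\neq0$, this determines the block of $Q$. If $H_i=0$, all three votes are listed, and again the block is determined. Finally, each $W_j$ is supported by $H_1$ and $H_2$ together. This proves the two bounds.

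Let $\alpha$, $\beta$ and $s$ be the probabilities of drawing at least one $H_i$, both $H_i$, and $Q$, respectively. Neither $Q$ nor any $W_j$ can be drawn before some $H_i$. Hence $s\le\alpha$, and the event that a given $H_i$ is drawn first is independent of the table entries of the $W_j$.

Suppose $H_1$ is drawn first; the other case is symmetric. Until $H_2$ is drawn, $W_j$ can be drawn only from the block in which $H_1=H_2=j$ fails. With probability at least $4^{-3}$, the three entries for these blocks all equal 2. In that case, until $H_2$ is drawn, $\rho$ has completions with $W_1=W_2=W_3=2$ and any value of $H_2$. So $\rho$ does not support $Q$.

It follows that $s\le\beta+\frac{63}{64}\alpha$, and so

$$\alpha+\beta\ge s+\tfrac1{64}\alpha\ge\tfrac{65}{64}s .$$

By Lemma 2, the expected number of draws is at least $h(\alpha+\beta)$. ∎

**Lemma 4.** *There is an absolute constant $C$ such that*

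$$\kappa(G_L(M))\le\kappa(M)+41,\qquad\bar\kappa(G_L(M))\le\max\{\bar\kappa(M),\,2\kappa(M)+CL^{24}\}.$$

*If $M$ is $h$-hard, then $G_L(M)$ is $Lh$-hard.*

*Proof.* **Locality of the output.** Fix an outcome. For $S\in\mathcal S$, let $v$ be the value of $Z_{S,H_S}$, and call class $j$ *visible* if $j\ne v$. At least two classes are visible, and all three are if $v=0$. Consider the following list:

1. a shortest support sequence for $H_S$, followed by $Z_{S,H_S}$;
2. the variables $U_{i,j}$ with $i\in S$ and $j$ visible;
3. the variables $W_j$ for which $j$ is visible and $S$ contains a $j$-collision.

For each variable after $H_S$, the earlier values force its event in Def. 4 to hold. So the list is a support sequence, of length at most $\kappa(M)+1+36+3$. We now choose $S$ so that it supports $Q$.

*Case 1: some pair $J$ is elected by at least two classes.* Take $S=J$. For each visible $j$, the list shows whether $J$ is a $j$-collision, and if so it includes $W_j$. It therefore determines whether $j$ elects $J$. Some visible class does elect $J$, so in no completion is another pair elected by all three classes. If $v\ne0$, the event of $Q$ then fails in every completion. If $v=0$, all classes are visible, and the list determines whether the event holds.

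*Case 2: no pair is elected by two classes.* Each class has a collision, since there are $q+1$ pigeons and $q$ values. Let $S$ be the union of $W_1$, $W_2$, $W_3$ and one collision from each class. For each visible $j$, the list includes $W_j$ and both variables $U_{i,j}$ with $i\in W_j$. It therefore determines which pair, if any, $j$ elects. Two classes are visible and they do not elect a common pair, so the event of $Q$ fails in every completion.

Appending $Q$ gives the first bound.

**Locality of the other variables.** By Lemma 3, $\kappa(B)\le\kappa(M)+4u$. The same lemma bounds $\kappa$ by $\max\{\bar\kappa(M),2\kappa(M)+8u+4\}$ throughout the copy of $D^u(M)$. Each $Z_{S,a}$ is supported by $B$ and $H_S$.

If $B=0$, then $B$ supports every $U_{i,j}$ and $W_j$. If $B\ne0$, then $B$ supports every $Z_{S,a}$, so after $B$ we can list all the $Z_{S,a}$, then all the $U_{i,j}$, then the $W_j$. This adds $4|\mathcal S|+3(q+1)+3=O(q^{12})=O(L^{24})$ variables, and the second bound follows.

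**Hardness.** Consider the part of a run before $B$ is drawn, which may be the whole run. Let $\nu$ be the number of variables $H_S$ drawn in this part. Call a pigeon *exposed* once it belongs to some $S$ for which $H_S$ has been drawn. Let $y_{i,j}$ be the table entry of $U_{i,j}$ for the block in which its event holds.

In this part of the run, $\rho$ has completions with $B=0$. So $U_{i,j}$ or $W_j$ is supported only if its event holds in all completions. We obtain four facts.

(a) *$Z_{S,a}$ is drawn only after $H_S$.* Otherwise neither $B$ nor $H_S$ is known, and its event is undetermined.

(b) *$U_{i,j}$ is drawn only when $i$ is exposed, and it then takes the value $y_{i,j}$.* If $i$ is unexposed, then by (a) no $Z_{S,a}$ with $i\in S$ has been drawn. Setting all of these to $j$, with $B\ne0$, falsifies the event.

(c) *$W_j$ is drawn only when $y_{i,j}=y_{i',j}$ for two exposed pigeons $i\ne i'$.* Otherwise set $B\ne0$, set every undrawn $Z_{S,a}$ to $j$, and set $U_{i,j}=y_{i,j}$ for all $i$. By (b), this is compatible with $\rho$. By (a), any $S$ with $Z_{S,a}\neq j$ consists of exposed pigeons, so it contains no $j$-collision. The event therefore fails.

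(d) *$Q$ is unsupported while no $W_j$ has been drawn and some pair $J$ consists of unexposed pigeons.* In that situation $H_J$, all the $Z_{J,a}$, and all the $U_{i,j}$ with $i\in J$ are undrawn. They and the $W_j$ can be set to make the event of $Q$ hold, while setting $W_1\neq W_2$ makes it fail.

Since $12t\le q-1$, the first $t$ draws of variables $H_S$ leave at least two pigeons unexposed. So if $Q$ is drawn, at least one of the following occurs:

- $B$ is drawn;
- $\nu>t$;
- one of the first $\min(\nu,t)$ draws of variables $H_S$ creates a coincidence $y_{i,j}=y_{i',j}$ among exposed pigeons.

To bound the last event, condition on the run up to the $n$th such draw, where $n\le t$, and on the $y$-values of previously exposed pigeons. By (b), the run has not yet depended on the $y$-values of the newly exposed pigeons. So these are still independent, and each takes any given value with probability at most $2/q$.

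There are at most 12 new pigeons, at most $12t$ exposed pigeons, and three classes. The conditional probability of a new coincidence is thus at most $12\cdot12t\cdot3\cdot2/q=1/t$. Summing over $n$, the last event has probability at most $\sum_n\Pr[\nu\ge n]/t=\mathbb E[\nu]/t$. Markov's inequality gives the same bound for $\nu>t$. Since $t=2L$,

$$\Pr[Q\text{ is drawn}]\le\Pr[B\text{ is drawn}]+\mathbb E[\nu]/L .$$

By Lemma 3 and the choice of $u$, the module $D^u(M)$ is $Lh$-hard. So by Lemma 2, the expected number of draws is at least

$$Lh\Pr[B\text{ is drawn}]+h\,\mathbb E[\nu]\ \ge\ Lh\Pr[Q\text{ is drawn}].\qquad∎$$

*Proof of Thm. 2.* Let $n=\lfloor k/200\rfloor$ and $L=\lfloor(k/(2C))^{1/24}\rfloor$, and apply $G_L$ to $M_0$ a total of $n$ times. By Lemma 4, the result has $\bar\kappa\le2(41n+1)+k/2$, which is at most $k$ for large $k$. It is $L^n$-hard, and $L^n=k^{\Omega(k)}$.

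For the second part, let $n=\lfloor k/8\rfloor$. By Lemma 3, $D^n(M_0)$ is $8n$-local and $(65/64)^n$-hard. Its variables have at most five parents and four values.

Finally, let $\mathcal B$ be a structurally well-defined implementation of either structure. Its blocks refine those of the structure, so the algorithm of [11] run on $\mathcal B$ is a forward sampler. It draws only variables in $A_{\mathcal B}(Q,\omega)$, which gives the bound on ancestors. ∎

*Proof of Thm. 3.* For each $i\ge1$, take a disjoint copy of $G_{2^i}(M_0)$ with balanced CPDs and output $H_i$. Add a variable $N$ with one block and $p(N=i)=2^{-i}$. Add a variable $Q$ with one block for each value of the pair $(N,H_N)$. This PBM is ordered, and $\kappa(Q)\le1+42+1$.

A sampler that runs forever with positive probability has infinite expected cost. A sampler that draws $Q$ with probability 1 must draw $H_i$ whenever $N=i$. By Lemmas 2 and 4, its expected number of draws in copy $i$ is at least $2^i\cdot2^{-i}=1$. The sum over $i$ diverges. ∎

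### A.4 Proof of Theorem 4

If $\lambda_X(\omega)=\mathrm{comp}(\gamma)$, call $\gamma$ the *context* of $X$ in $\omega$. Since domains have at least two values, an instantiation supports $X$ in this block exactly when it extends $\gamma$.

Let $C(X,\omega)$ be the least set that contains $X$ and the context variables of each of its members. It lies inside every support sequence for $\omega$ that contains $X$, and in the inherited order it is itself a support sequence. So $|C(Q,\omega)|\le k$. Moreover, if a grounded $\eta$ supports $X$, then $C(X,\omega)$ is the same for all $\omega\in\mathrm{comp}(\eta)$, and it lies in $\mathrm{vars}(\eta)\cup\{X\}$.

The sampler works in rounds. In each round it picks a completion $\omega'$ of $\rho$ and goes through $C(Q,\omega')$ in order, drawing each undrawn variable that is supported when reached. We show that every round draws a new member of $C(Q,\omega_f)$. There are then at most $k$ rounds, each with at most $k$ draws.

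Let $\sigma$ be the restriction of $\omega'$ to $C(Q,\omega')$, and $\tau$ the restriction of $\omega_f$ to $C(Q,\omega_f)$. If they are compatible, a common completion shows that $\sigma=\tau$, and the round draws $Q$.

Otherwise, let $Y$ be the first variable of $\sigma$ on which they disagree. It is undrawn, because $\omega'$ and $\omega_f$ both extend $\rho$. The part $\sigma_0$ of $\sigma$ before $Y$ is compatible with $\tau$, and both are grounded and support $Y$. A common completion shows that $C(Y,\omega')=C(Y,\omega_f)$, and that the members of this set other than $Y$ belong to both $\sigma_0$ and $\tau$. These members therefore have the same values in $\omega'$ and $\omega_f$. So each of them, and then $Y$, is supported when reached, and the round draws $Y$. ∎

### A.5 Proofs of Theorems 5 and 6

*Proof of Thm. 5.* The algorithm draws each entry at most once. We may therefore regard $T$ as part of the random table $f$ of Lemma 1(b). Let $f_T$ be the table that agrees with $T$ where $T$ is defined, and gives every other entry $(X,\lambda)$ the value $X(\omega_0)$.

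First, SOLVE$(T)$ returns the solution of $f_T$. Variables outside $A$ have their default values both in that solution and in every iterate. Take a support sequence for the solution that contains $A$. By induction, after $i$ iterations the first $i$ members of $A$ in this sequence have their correct values.

Define the *answer* of an outcome to be its values on $\mathbf Q$ together with its blocks for the evidence variables. Any grounded instantiation that contains $\mathbf Q\cup\mathrm{vars}(\mathbf e)$ determines the answer. Fix such a restriction $\tau$ of $\omega_f$ with at most $k$ variables, and let

$$E\triangleq\{(X,\lambda_X(\omega_f)):X\in\mathrm{vars}(\tau)\}.$$

Consider a round whose outcome $\omega$ has a different answer from $\omega_f$. Let $\sigma$ be the restriction of $\omega$ to SHORT-SEQUENCE$(\omega)$. Then $\sigma$ and $\tau$ are incompatible. Let $X$ be the first variable of $\sigma$ on which they disagree.

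The part of $\sigma$ before $X$ is compatible with $\tau$, and both support $X$. Hence $\lambda_X(\omega)$ and $\lambda_X(\omega_f)$ are the same block $\lambda$, and

$$f_T(X,\lambda)=X(\omega)\ne X(\omega_f)=f(X,\lambda).$$

So $X$ is not an evidence variable, and $(X,\lambda)$ was not in $T$ at the start of the round. The round therefore adds a new member of $E$ to $T$.

Since $|E|\le k$, at least $k+1$ of the $2k+1$ rounds give the answer of $\omega_f$. The algorithm thus returns $\mathbf Q(\omega_f)$ and $w(\omega_f)$, and Lemma 1(b) gives the expectation. The weights lie in $[0,1]$, so convergence follows from the strong law of large numbers.

Each round makes at most $k$ draws. Hence $|A|\le k(2k+1)$, and each round makes $O(k^4)$ calls to BLOCK. ∎

*Proof of Thm. 6.* Let $s=k-1$, and take an $s\times s$ array of binary variables with one block each. Let $Q$ be binary, with blocks given by the event that every row contains a 1. In each outcome, $Q$ is supported either by one 1 from each row or by a row of zeros. So the structure is $k$-local.

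Use deterministic CPDs, under which $Q$ is the indicator of this event. Place exactly one 1 in each row, at independent uniformly random positions. An exact sampler must see the 1 in every row with probability 1. Indeed, a run that misses one of them has the same probability when that 1 is changed to 0, and the correct output is then different.

Fix a row, and condition on the algorithm's coins and on the other rows. The algorithm examines the cells of this row in a fixed order until it finds the 1. This takes at least $(s+1)/2$ draws on average. Summing over rows gives $s(s+1)/2=k(k-1)/2$, so some placement requires at least this many draws in expectation. ∎
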